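# Linear Transformers Admit Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Vladymyrov, von Oswald, Sandler and Ge (2024) showed that every layer of a linear transformer carries an implicit regression vector, and that under diagonal attention this vector follows a form of preconditioned gradient descent with momentum. They also showed that one such transformer, GD++, solves least squares in $O(\log\kappa+\log\log 1/\epsilon)$ layers. In this paper, we give simpler, self-contained proofs of these results at full strength. The structure theorem needs no computation: once keys and values are held fixed, the network is a composition of linear maps. The gradient form follows from one substitution, which also yields a symmetric preconditioner. For GD++, we identify the prediction error exactly with a Newton–Schulz residual, whose norm is at least squared by each layer. This replaces the earlier two-phase analyses of the condition number and gives an explicit depth bound.

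## 1 Introduction

Transformers (Vaswani et al., 2017) can solve a new task from examples placed in their input, an ability known as in-context learning (Brown et al., 2020). Linear attention on regression data is a standard setting for studying it, because the forward pass can be compared directly with optimization algorithms (von Oswald et al., 2023; Ahn et al., 2023).

Vladymyrov et al. (2024) showed that this comparison does not depend on a special choice of weights. Their main structural result, Theorem 4.1, says that every layer of every linear transformer maintains a linear regression model. Their main quantitative result, Theorem 5.1, says that the GD++ transformer reaches the least squares prediction at a second-order rate.

In this paper, we reprove both theorems, keeping their numbers. The original proof of the first is an induction on four coupled recursions. We prove the theorem without them. The recursions then follow from one matrix product, which also corrects a sign.

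The original proof of the second follows the condition number through two regimes, uses a Taylor expansion, and then transfers an error bound back to the original coordinates. We replace these steps by two identities for a single sequence of matrices $R_l$:

$$
\langle w^*,x_t\rangle-\hat y=\langle R_m w^*,x_t\rangle,
\qquad
R_{l+1}=\tfrac34R_l^2+\tfrac14R_l^3 .
$$

The second identity is classical in numerical linear algebra. The first shows that nothing more is needed. Both are proved below, and none of our proofs relies on a cited result.

## 2 Preliminaries

We use the model and notation of Vladymyrov et al. (2024).

### 2.1 Linear transformers

The input consists of a *context* $e_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, and a *query* $e_{n+1}=(x_t,0)$. Starting from $e_i^0=e_i$, a linear transformer with $H$ heads computes

$$
e_i^{l+1}=e_i^l+\sum_{k=1}^H\sum_{j=1}^n\big((e_j^l)^\top Q_k^l\,e_i^l\big)\,P_k^l e_j^l,
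\qquad 1\le i\le n+1. \tag{1}
$$

The weights $P_k^l,Q_k^l$ are arbitrary $(d+1)\times(d+1)$ matrices. The inner sum stops at $n$, so the context evolves independently of the query. We write $e_i^l=(x_i^l,y_i^l)$ and use the subscript $t$ for position $n+1$. After $L$ layers, the prediction is $\hat y=-y_t^L$.

### 2.2 Least squares

Define

$$
\Sigma^l=\sum_{i=1}^n x_i^l(x_i^l)^\top,\qquad
\alpha^l=\sum_{i=1}^n y_i^lx_i^l,\qquad
\lambda^l=\sum_{i=1}^n (y_i^l)^2,
$$

where the superscript is a layer index and is omitted when $l=0$. A least squares solution $w^*$ is any solution of the normal equations $\Sigma w^*=\alpha$. We make no assumption on how the data are generated. Norms are Euclidean for vectors and spectral for matrices.

### 2.3 Diagonal attention

In the *diagonal* model, $P_k^l=\operatorname{diag}(p_{x,k}^lI,\,p_{y,k}^l)$ and $Q_k^l=\operatorname{diag}(q_{x,k}^lI,\,q_{y,k}^l)$. Put $\omega_{xy}^l=\sum_k p_{x,k}^lq_{y,k}^l$, and define $\omega_{xx}^l,\omega_{yx}^l,\omega_{yy}^l$ in the same way. Then (1) reads

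$$
\begin{aligned}
x_i^{l+1}&=x_i^l+\omega_{xx}^l\Sigma^lx_i^l+\omega_{xy}^l\,y_i^l\alpha^l,\\
y_i^{l+1}&=y_i^l+\omega_{yx}^l\langle\alpha^l,x_i^l\rangle+\omega_{yy}^l\lambda^ly_i^l .
\end{aligned} \tag{2}
$$

## 3 Related work

**Linear structure of the forward pass.** Ahn et al. (2023, Lemma 1) use linearity in the query to analyze a sparse family of weights. The proof of Vladymyrov et al. (2024) writes a general layer as a matrix shared by all tokens, and then tracks four blocks. Kumano (2026, Appendix B.2) obtains linearity in the query by induction, using recursively defined functions of the context Gram matrix. For unmasked attention, Gai, Li and Zhang (2026, Proposition 1) derive a related representation from orthogonal equivariance. Our proof of Theorem 4.1 uses the same linearity as the first three works, and we claim no novelty for that observation. The simplification is that neither blocks nor Gram matrices need to be tracked.

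**Second-order methods in context.** GD++ is due to von Oswald et al. (2023). Fu et al. (2024) and Giannou et al. (2024) implement Newton's iteration for the inverse in transformers with extra token coordinates, so their results do not cover GD++. The closest later analysis is that of Lutz et al. (2025), who treat a block version of GD++ and point out its relation to Newton–Schulz. Their proof also follows the condition number through two phases, and then controls the error by a telescoping series. Gatmiry et al. (2024) show that depth $\Omega(\log\kappa)$ is necessary.

**The Newton–Schulz iteration.** Orthogonalization by a cubic iteration goes back to Kovarik (1970) and Björck and Bowie (1971). Its residual recursion is standard (see Higham, 2008, Chapters 5 and 8). Bounds of this type also appear in analyses of the Muon optimizer (Kim and Oh, 2026; Roy and Chakraborty, 2026). We take the idea of tracking the residual from this literature.

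## 4 Linear transformers send all tokens through one linear map

The output of a linear transformer is a high-degree polynomial in its context. For any one context, however, each output token depends linearly on the corresponding input token.

**Theorem 4.1** (Vladymyrov et al., 2024). *Fix any weights and any context. For each $l\ge0$ there are a matrix $M^l$, vectors $u^l,w^l$ and a scalar $a^l$ such that, for all $i\le n$ and every query $x_t$,*

$$
\begin{aligned}
x_i^l&=M^lx_i+y_iu^l, &\qquad x_t^l&=M^lx_t,\\
y_i^l&=a^ly_i-\langle w^l,x_i\rangle, & y_t^l&=-\langle w^l,x_t\rangle .
\end{aligned}
$$

The original statement has $l+1$ on the left, which only relabels the coefficients.

The proof (Appendix A.1) holds the keys and values fixed and composes the resulting linear maps. It never uses how the keys and values were produced. The theorem therefore remains true if they are arbitrary nonlinear functions of the context.

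From now on, $M^l,u^l,w^l,a^l$ denote the coefficients given by that proof. In particular, $M^0=I$, $u^0=w^0=0$ and $a^0=1$. The next two lemmas describe how they evolve. Neither is needed for Theorem 4.1 or Theorem 5.1.

**Lemma 4.2.** *Write*

$$
\begin{pmatrix}A^l&b^l\\(c^l)^\top&\delta^l\end{pmatrix}
=\sum_{k=1}^HP_k^l\Big(\sum_{j=1}^ne_j^l(e_j^l)^\top\Big)Q_k^l .
$$

*Then*

$$
\begin{aligned}
M^{l+1}&=(I+A^l)M^l-b^l(w^l)^\top, &\qquad u^{l+1}&=(I+A^l)u^l+a^lb^l,\\
w^{l+1}&=(1+\delta^l)w^l-(M^l)^\top c^l, & a^{l+1}&=(1+\delta^l)a^l+\langle c^l,u^l\rangle .
\end{aligned}
$$

This is Lemma 4.3 of the original paper, with the sign of $b^l(w^l)^\top$ corrected. In the diagonal model, the updates can be expressed through a gradient.

**Lemma 4.3.** *In the diagonal model, let $g^l=a^l\alpha-\Sigma w^l$ and $\tau^l=a^l\lambda-\langle w^l,\alpha\rangle$. Then*

$$
\begin{aligned}
u^{l+1}&=\big((1+a^l\omega_{xy}^l\tau^l)I+\omega_{xx}^l\Sigma^l\big)u^l+a^l\omega_{xy}^lM^lg^l,\\
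w^{l+1}&=(1+\omega_{yy}^l\lambda^l)w^l-\omega_{yx}^l(M^l)^\top M^lg^l-\omega_{yx}^l\tau^l(M^l)^\top u^l .
\end{aligned}
$$

Since $g^l=\Sigma(a^lw^*-w^l)$, this gives Lemma 4.4 of the original paper with explicit coefficients. The vector $g^l$ is the negative gradient at $w^l$ of $\frac12\sum_i(a^ly_i-\langle w,x_i\rangle)^2$. Thus $u^l$ accumulates gradients like a momentum term. The gradient step on $w^l$ has size $-\omega_{yx}^l$, and its preconditioner $(M^l)^\top M^l$ is always symmetric positive semidefinite.

## 5 Speed of diagonal attention

GD++ is the diagonal model with $\omega_{xy}^l=\omega_{yy}^l=0$. With $\gamma_l=-\omega_{xx}^l$ and $\eta_l=-\omega_{yx}^l$, its update is

$$
x_i^{l+1}=(I-\gamma_l\Sigma^l)x_i^l,\qquad
y_i^{l+1}=y_i^l-\eta_l\langle\alpha^l,x_i^l\rangle . \tag{3}
$$

Each step is one layer with the single head $P^l=\operatorname{diag}(-\gamma_lI,-\eta_l)$, $Q^l=\operatorname{diag}(I,0)$.

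### 5.1 GD++ and residual squaring

Fix $0<\mu\le\nu$, and set

$$
\kappa=\nu/\mu,\qquad \beta_l=(9/4)^l/\nu .
$$

The following is Theorem 5.1 of Vladymyrov et al. (2024), with explicit weights and constants.

**Theorem 5.1.** *Let $m\ge0$. Run GD++ for the $m+1$ steps $l=0,\dots,m$, with $\gamma_l=\beta_l/3$, with $\eta_l=0$ for $l<m$, and with $\eta_m=\beta_m$. For every context such that the eigenvalues of $\Sigma$ lie in $[\mu,\nu]$, and for every query,*

$$
|\hat y-\langle w^*,x_t\rangle|\le(1-1/\kappa)^{2^m}\,\|w^*\|\,\|x_t\| .
$$

*For $0<\epsilon<1$, the right side is at most $\epsilon\|w^*\|\|x_t\|$ whenever*

$$
m\ge\log_2\kappa+\log_2\ln(1/\epsilon).
$$

*Hence a single-head linear transformer with $O(\log\kappa+\log\log1/\epsilon)$ layers attains this accuracy.*

The construction is the original one, up to the choice of the last step size: precondition repeatedly, then take one gradient step. Our analysis (Appendix A.3) differs by following the residual

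$$
R_l=I-\beta_l\Sigma^l
$$

in place of the condition number. This has two benefits.

- The inequality $\|R_{l+1}\|\le\|R_l\|^2$ holds from the first layer on. It accounts for both terms in the depth, so no case distinction, monotonicity argument or Taylor remainder is needed.
- The matrix $R_m$ gives the exact prediction error in the original coordinates. This removes the separate lemma on the final gradient step, as well as the change of variables and the factor of $\kappa$ it loses.

### 5.2 Understanding $\eta_l$: a gradient step in every layer

The network in Theorem 5.1 predicts only at its last layer. We can instead take a gradient step in every layer, with the ratio $\eta_l/\gamma_l=3$ used by Lutz et al. (2025). The residuals then multiply.

**Corollary 5.2.** *Take $\gamma_l=\beta_l/3$ and $\eta_l=\beta_l$ for all $l$. If the eigenvalues of $\Sigma$ lie in $[\mu,\nu]$, then for every $L\ge1$,*

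$$
\|w^L-w^*\|\le(1-1/\kappa)^{2^L-1}\|w^*\| .
$$

These weights depend only on $\nu$, and not on $\mu$, $\epsilon$ or the total depth. With $L$ layers, they match the worst-case guarantee of $2^L-1$ steps of gradient descent with step size $1/\nu$.

## 6 Conclusions

Two elementary facts account for the results considered here. Linear attention with fixed keys and values is a linear map, which gives the implicit regression model and its updates. The error of GD++ is a Newton–Schulz residual, which gives the second-order rate.

The two simplifications differ in size. Theorem 4.1 already had short proofs, and ours removes their bookkeeping while keeping the underlying idea. For Theorem 5.1, the convergence analysis is replaced entirely. As in the original work, the results concern non-causal attention without MLPs or normalization, in exact arithmetic. They do not determine which weights training will find.

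## A Proofs from Sections 4 and 5

### A.1 Proof of Theorem 4.1

*Proof.* The weights and the context determine all the vectors $e_j^l$ with $j\le n$, so by (1) each layer applies to every token the same linear map

$$
F^l(e)=e+\sum_{k=1}^H\sum_{j=1}^n\big((e_j^l)^\top Q_k^l\,e\big)P_k^le_j^l .
$$

The composition of the first $l$ of these maps takes $e_i$ to $e_i^l$. Like every linear map of $\mathbb R^d\times\mathbb R$ to itself, it has the form

$$
(x,y)\mapsto\big(M^lx+yu^l,\;a^ly-\langle w^l,x\rangle\big).
$$

Evaluate it at $(x_i,y_i)$ and at $(x_t,0)$. ∎

### A.2 Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* The matrix of $F^l$ is the identity plus the block matrix in the statement. Composing with one more layer therefore gives

$$
\begin{pmatrix}M^{l+1}&u^{l+1}\\-(w^{l+1})^\top&a^{l+1}\end{pmatrix}
=\begin{pmatrix}I+A^l&b^l\\(c^l)^\top&1+\delta^l\end{pmatrix}
\begin{pmatrix}M^l&u^l\\-(w^l)^\top&a^l\end{pmatrix}.
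$$

The four formulas are the four blocks of this product. ∎

*Proof of Lemma 4.3.* Theorem 4.1 gives $\sum_iy_i^lx_i=g^l$ and $\sum_iy_i^ly_i=\tau^l$, so

$$
\alpha^l=\sum_{i=1}^ny_i^l\,(M^lx_i+y_iu^l)=M^lg^l+\tau^lu^l .
$$

For diagonal weights, the blocks in Lemma 4.2 are

$$
A^l=\omega_{xx}^l\Sigma^l,\qquad b^l=\omega_{xy}^l\alpha^l,\qquad c^l=\omega_{yx}^l\alpha^l,\qquad \delta^l=\omega_{yy}^l\lambda^l .
$$

Substitute these, with the expression for $\alpha^l$, into the formulas for $u^{l+1}$ and $w^{l+1}$. ∎

### A.3 Proof of Theorem 5.1

*Proof.* By (3) and induction, every token, including the query, satisfies $x_i^l=M^lx_i$ with $M^l$ a polynomial in $\Sigma$. Indeed, $M^0=I$. If the claim holds at layer $l$, then $M^l$ is symmetric, and both

$$
\Sigma^l=M^l\Sigma M^l\qquad\text{and}\qquad M^{l+1}=(I-\gamma_l\Sigma^l)M^l
$$

are polynomials in $\Sigma$. In particular, all these matrices commute. Put $R_l=I-\beta_l\Sigma^l$.

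The labels do not change before the last step, so $y_t^m=0$ and $\alpha^m=M^m\alpha=M^m\Sigma w^*$. Hence

$$
\hat y=\beta_m\langle M^m\Sigma w^*,M^mx_t\rangle
=\langle w^*,x_t\rangle-\langle R_mw^*,x_t\rangle . \tag{4}
$$

Next, $\Sigma^{l+1}=\Sigma^l(I-\gamma_l\Sigma^l)^2$ and $I-\gamma_l\Sigma^l=\frac23(I+\frac12R_l)$. Since $\beta_{l+1}=\frac94\beta_l$,

$$
R_{l+1}=I-(I-R_l)\big(I+\tfrac12R_l\big)^2=\tfrac34R_l^2+\tfrac14R_l^3 .
$$

Thus $\|R_l\|\le1$ implies $\|R_{l+1}\|\le\|R_l\|^2$. Starting from $\|R_0\|=\|I-\Sigma/\nu\|\le1-1/\kappa$, we obtain

$$
\|R_l\|\le(1-1/\kappa)^{2^l}\le\exp(-2^l/\kappa). \tag{5}
$$

Equations (4) and (5), with the Cauchy–Schwarz inequality, give the error bound. Finally, $\exp(-2^m/\kappa)\le\epsilon$ once $2^m\ge\kappa\ln(1/\epsilon)$. ∎

### A.4 Proof of Corollary 5.2

*Proof.* The features in (3) do not depend on the $\eta_l$. So $M^l$ and $R_l$ are as in Appendix A.3, and (5) holds for every $l$. For GD++ we have $b^l=0$ and $\delta^l=0$, so Lemma 4.2 gives $u^l=0$ and $a^l=1$. Lemma 4.3 then becomes

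$$
w^{l+1}=w^l+\beta_l(M^l)^2\Sigma\,(w^*-w^l),
$$

that is, $w^*-w^{l+1}=R_l(w^*-w^l)$. Since $w^0=0$,

$$
w^*-w^L=R_{L-1}\cdots R_0\,w^* .
$$

Apply (5) to each factor and use $\sum_{l<L}2^l=2^L-1$. ∎
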